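\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\sH}{{\mathcal H}}
\newcommand{\sI}{{\mathcal I}}
\newcommand{\sV}{{\mathcal V}}
\newcommand{\sE}{{\mathcal E}}
\newcommand{\zbar}{\bar{z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inpr}[1]{\langle #1\rangle}

\begin{document}

\title{The Number of Kernel Evaluations Needed to\\ Certify a Sparse Kernel Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel mean of $n$ points can be sparsely approximated from $k$ columns of the kernel matrix. Cruz Cort\'es and Scott showed that the same columns give an incoherence bound $B$ on the error. We determine what it costs to improve on this bound, for algorithms that see the data only through kernel evaluations. For small $\epsilon$, large $n$ and any $k\le n/2$, deciding whether the error is at most $\epsilon B$ or at least $2\epsilon B$ takes
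$$
\min\{\epsilon^{-8/3},\ n/\epsilon,\ n^2\}
$$
further evaluations in the worst case, up to a factor $O(\log^{2/3}(1/\epsilon))$. Our main result is the lower bound. It holds for randomized, fully adaptive algorithms, already for the Gaussian kernel when the dimension is unrestricted. It rests on a proof that adaptively chosen entries of a Gaussian Gram matrix cannot reveal a small shift. The same argument shows that, in high dimension, detecting a Gaussian maximum mean discrepancy of order $n^{-1/2}$ takes $\Omega(n^{4/3}/\log^{2/3}n)$ kernel evaluations.
\end{abstract}

\section{Introduction}

Given a kernel $\phi$ and points $x_1,\dots,x_n\in\bbR^d$, write $z_i=\phi(\cdot,x_i)$. The kernel mean and its sparse approximation on a set $\sI$ of $k$ indices are
$$
\zbar=\frac1n\sum_{i=1}^n z_i, \qquad z_\sI=\sum_{i\in\sI}\alpha_i z_i ,
$$
where the weights minimize the error $e_\sI:=\norm{\zbar-z_\sI}$. Cruz Cort\'es and Scott \cite{ccs} choose $\sI$ with the greedy $k$-center algorithm \cite{gonzalez} and compute $z_\sI$ from $nk$ kernel evaluations. For $\norm{z_i}=1$ and nonnegative inner products, their Theorem 1 states that
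\begin{equation}\label{eq:B}
e_\sI\le B_\sI:=\Big(1-\frac kn\Big)\sqrt{1-\nu_\sI^2},
\qquad \nu_\sI:=\min_{j\notin\sI}\max_{i\in\sI}\inpr{z_i,z_j}.
\end{equation}
This bound needs no evaluations beyond those already made. It can be very loose, because it ignores cancellation among the residuals of different points. The exact error, on the other hand, involves all $n^2$ entries of the kernel matrix.

This paper is about the ground between these extremes. Suppose that the error is in fact at most $\epsilon B_\sI$. How many more kernel evaluations does it take to find that out? We prove that, for small $\epsilon$, large $n$ and $k\le n/2$, any algorithm that distinguishes $e_\sI\le\epsilon B_\sI$ from $e_\sI\ge2\epsilon B_\sI$ using kernel evaluations alone needs
\begin{equation}\label{eq:main}
\Omega\left(\min\left\{\frac{\epsilon^{-8/3}}{\log^{2/3}(1/\epsilon)},\ \frac{n}{\epsilon\log^{1/2}(1/\epsilon)},\ n^2\right\}\right)
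\end{equation}
of them in the worst case. The algorithm may be randomized and adaptive, and the kernel may be taken to be Gaussian. The dimension of the hard data sets grows with $n$ and $1/\epsilon$. Two short estimators, valid for every normalized kernel with nonnegative inner products, match \eqref{eq:main} without the logarithms.

Section \ref{sec:motivation} describes the two settings that motivate the question, and Section \ref{sec:formulation} states it precisely. Section \ref{sec:related} reviews related work and lists our contributions. In Section \ref{sec:gram} we prove a general bound on adaptive queries to a Gaussian Gram matrix, and in Section \ref{sec:lower} we apply it to kernel means. Section \ref{sec:upper} gives the matching estimators.

\section{Motivating Applications}\label{sec:motivation}

Both applications come from \cite{ccs}. Throughout, $[n]:=\{1,\dots,n\}$ and $L:=\log(1/\epsilon)$.

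\subsection{Auto-selection of the Sparsity}

One would like to enlarge $\sI$ until $e_\sI$ is small and then stop. Since $e_\sI^2=\norm{\zbar}^2-\norm{z_\sI}^2$, the only expensive quantity is $\norm{\zbar}^2$. The auto-selection scheme of \cite{ccs} discards this term and stops when $\norm{z_\sI}^2$ levels off. A plateau is only an indicator, however, and one may ask for a rule of similar cost that comes with a guarantee.

Our results say which guarantees are possible. With another $O(nk)$ evaluations, for $k=o(n)$, the error can be resolved down to
$$
B_\sI\cdot\min\{(nk)^{-3/8},\,1/k\}
$$
and, in the worst case and up to logarithms, no further. For the choice $k\asymp\sqrt n$ made in the experiments of \cite{ccs}, this is $n^{-9/16}B_\sI$. Finding $e_\sI$ within a constant factor takes $\Omega(n^2)$ evaluations.

\subsection{Distances Between Kernel Mean Embeddings}

The distance between the kernel mean embeddings of distributions $P$ and $P'$ is the maximum mean discrepancy $\MMD(P,P')$ \cite{gretton}. Such distances are the input to the Euclidean embedding experiment of \cite{ccs}. From $n$ points of each distribution, the usual estimator attains accuracy $O(n^{-1/2})$ with $O(n^2)$ evaluations of a bounded kernel. We show that no algorithm attains this accuracy in every dimension from a near-linear number of evaluations.

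\section{Abstract Problem Formulation}\label{sec:formulation}

Let $z_1,\dots,z_n$ be unit vectors, not necessarily distinct, in a real inner product space $\sH$. Let $\sI\subset[n]$ have size $k<n$ and satisfy $0\le\nu_\sI<1$. An algorithm is given $\sI$ and all the products $\inpr{z_i,z_j}$ with $i\in\sI$ for free, so it knows $B_\sI$. An {\em evaluation} returns the exact value of any other product. The algorithm may use randomness and may choose each evaluation in the light of the earlier ones. Its decisions can be arbitrary measurable functions, and it has no other access to the data.

\begin{defn}
Let $\rho\ge2$. An {\em $(\epsilon,\rho)$ stopping test} is an algorithm that accepts with probability at least $2/3$ when $e_\sI\le\epsilon B_\sI$, and rejects with probability at least $2/3$ when $e_\sI\ge\rho\epsilon B_\sI$. Its {\em cost} is the largest number of evaluations it makes.
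\end{defn}

Any computable sharpening of \eqref{eq:B} gives such a test. Indeed, if $e_\sI\le\widehat B\le\rho e_\sI+\epsilon B_\sI$ with probability at least $2/3$, then accepting when $\widehat B\le(\rho+1)\epsilon B_\sI$ is an $(\epsilon,\rho+2)$ stopping test.

For the lower bound we use the Gaussian and Student-type kernels
\begin{equation}\label{eq:kernels}
\phi(x,x')=\psi(|x-x'|^2),\qquad \psi(t)=e^{-t/2\sigma^2}\quad\text{or}\quad\psi(t)=(1+t/\beta)^{-\alpha},
\end{equation}
with $\sH$ the reproducing kernel Hilbert space. The Gaussian density estimator in $L^2$ is covered as well, since its normalized inner products form a Gaussian kernel.

\section{Related Work and Contributions}\label{sec:related}

Since \cite{ccs}, strong a priori guarantees for sparse kernel means have been obtained from discrepancy theory \cite{phillips}, kernel thinning \cite{thinning} and Nystr\"om sampling \cite{chatalic}. These bound the error of a particular construction, and do not measure the error of a given set on given data. Closest to our question is the certificate of Kohout \cite{kohout}, which replaces the largest residual norm by the root mean square. Like \eqref{eq:B}, it uses only the free columns, and he observes that it is usually conservative because the residuals are not aligned.

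The sum of all entries of a Gaussian kernel matrix can be estimated to relative error in sublinear time by density estimation methods that use coordinates \cite{backurs,shah}. Shah, Silwal and Xu \cite{shah} also bound from below the number of points that must be sampled. Relative accuracy for $\norm{\zbar}^2$ does not give relative accuracy for the much smaller quantity $e_\sI^2$. Lower bounds on kernel evaluations for supervised learning are given in \cite{cesa}.

For the MMD, the minimax estimation rate is $n^{-1/2}$ \cite{tolstikhin,cribeiro}. Counting sample points therefore shows that accuracy $\epsilon$ needs $\Omega(\epsilon^{-2})$ evaluations. This is the best earlier bound we know of that applies to all algorithms in our model. Trade-offs between time and power are known for particular statistics \cite{ramdas,choi}. Compression gives near-linear time tests under tail conditions, with guarantees that depend on the dimension \cite{ctt}.

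Wishart matrices are standard hard instances for matrix-vector queries \cite{braverman,chewi}, where rotation invariance keeps the conditional law simple after each query. Entry queries do not allow this. Brennan, Bresler and Huang \cite{brennan} compare Wishart and independent entries on a set fixed in advance. We need a comparison of two shifted Wishart matrices, on an adaptively chosen set of nearly $D^2$ entries, where $D$ is the rank.

Several of our tools are borrowed. The linearization in Lemma \ref{lem:inverse} is the completion matrix of Singer and Cucuringu \cite{singer}. Pairing two opposite perturbations so that first order terms cancel is the device used in proofs of the Mermin--Wagner theorem by Pfister \cite{pfister} and, for perturbations that depend on the configuration, by Richthammer \cite{richthammer}. Bounding an operator norm through a shifted Gaussian average follows the PAC-Bayesian method; see \cite{zhivotovskiy}. The estimators combine random pivots \cite{rpc}, deflation \cite{hutch} and multilevel sampling \cite{giles}.

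\subsection*{Contributions}
All of the following concern access through entries or kernel evaluations.
\begin{itemize}
\item We show that on the order of $D^2/\log^2N$ adaptively chosen entries of an $N\times N$ Gaussian Gram matrix of rank $D$ cannot detect a shift smaller than a constant times the standard error of their average (Theorem \ref{thm:gram}).
\item We prove the lower bound \eqref{eq:main} for stopping tests, for the kernels \eqref{eq:kernels} in unrestricted dimension and sets produced by the $k$-center algorithm (Theorem \ref{thm:stop}).
\item We raise the lower bound for detecting a Gaussian MMD of size $\epsilon$ in high dimension from $\epsilon^{-2}$ to $\epsilon^{-8/3}/L^{2/3}$ (Theorem \ref{thm:mmd}).
\item We verify that all the exponents are sharp. In particular, $t$ random columns estimate $e_\sI$ with root mean square error at most $B_\sI/t$ (Theorem \ref{thm:upper}).
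\end{itemize}

\section{Adaptive Queries and a Gram Matrix Bound}\label{sec:gram}

The plan is to move the vectors behind a Gram matrix so that the entries an algorithm has read change by a prescribed amount. We then show that the move costs little probability. We write $|\cdot|$ and $\inpr{\cdot,\cdot}$ for the Euclidean or Frobenius norm and inner product, and $\one$ for the vector of ones. All constants in this section are absolute.

\subsection{Two Gaussian Models}

Call a matrix $M$ with $N$ rows {\em $s$-isometric} if $\frac12|a|\le|M^Ta|\le2|a|$ for every $a\in\bbR^N$ with at most $s$ nonzero entries. Let $H=I-\one\one^T/N$.

\begin{lemma}\label{lem:rip}
There is $C_0\ge1$ with the following property. Let $1\le s\le N/4$ and $D\ge C_0s\log N$, and let $M\in\bbR^{N\times D}$ have independent $\mathcal N(0,1/D)$ entries. With probability at least $0.99$, both $M$ and $HM$ are $s$-isometric.
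\end{lemma}
\begin{proof}
On a fixed subspace of dimension $s$, the ratio $|M^Ta|/|a|$ stays within $\sqrt{s/D}+t$ of $1$, except with probability $2e^{-Dt^2/2}$ \cite[Theorem II.13]{davidson}. Take $t=1/8$ and a union bound over the at most $N^s$ coordinate subspaces and their images under $H$. Finally, $\frac34|a|^2\le|Ha|^2\le|a|^2$ for $s$-sparse $a$.
\end{proof}

Fix integers $N,\Delta,D$ with
\begin{equation}\label{eq:A1}
1\le\Delta\le N/4,\qquad D\ge C_0\Delta\log N .
\end{equation}
A model consists of a Euclidean space $\sV$ and a map $F$ from $\sV$ to the symmetric $N\times N$ matrices. The point $\xi\in\sV$ is drawn from the Gaussian measure $\gamma$ with density proportional to $e^{-D|\xi|^2/2}$.

In the {\em plain model}, $\sV=\bbR^{N\times D}$, $\xi=Y$ and $F(\xi)=YY^T$.

In the {\em centered model} we also fix an $s$-isometric matrix $A\in\bbR^{N\times D'}$ with rows $a_i$, where
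\begin{equation}\label{eq:A2}
10^7\Delta^2/N\le s\le\Delta .
\end{equation}
Here $\sV$ consists of the pairs $\xi=(Y,m)\in\bbR^{N\times D}\times\bbR^{D'}$ with $Y^T\one=0$. Writing $y_i$ for the rows of $Y$,
$$
F(\xi)_{ij}=\inpr{y_i,y_j}+N^{-1/2}\inpr{a_i+a_j,m}.
$$
Centering will let us reach errors far below $N^{-1/2}$. It also makes every row of $YY^T$ sum to zero, so that one full row would expose a constant shift. The term in $m$ hides these row sums. In the plain model, all terms involving $m$ or $A$ below are absent.

A {\em pattern} is a symmetric set $G\subset[N]^2$ with $|G|\le\Delta^2$. Let $d_i$ be the number of $j$ with $(i,j)\in G$, and set
$$
\omega_i=\max\{1,d_i/\Delta\},\qquad\omega_{ij}=\min\{\omega_i,\omega_j\}.
$$
Call $i$ {\em heavy} if $d_i>\Delta$, and {\em light} otherwise. There are at most $\Delta$ heavy indices, and their weights sum to at most $\Delta$. Considering light and heavy $i$ separately gives
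\begin{equation}\label{eq:rowweight}
\sum_{j:(i,j)\in G}\omega_{ij}\le2d_i\le2\Delta\omega_i .
\end{equation}
For a matrix or column vector $V$ with rows $v_1,\dots,v_N$, and an $N\times N$ matrix $f$, define
$$
\norm{V}_\omega^2=\sum_i\omega_i|v_i|^2,\qquad
\norm{V}_{1/\omega}^2=\sum_i\frac{|v_i|^2}{\omega_i},\qquad
\norm{f}_G^2=\sum_{(i,j)\in G}\omega_{ij}f_{ij}^2 .
$$
For $\eta=(V,m)\in\sV$ put $\norm{\eta}_\omega^2=\norm{V}_\omega^2+|m|^2$, so that $|\eta|\le\norm{\eta}_\omega$. Let $\sE_G$ be the space of symmetric matrices supported on $G$, and let $f_G$ be $f$ with its entries outside $G$ set to zero. Adjoints, operator norms and Hilbert--Schmidt norms refer to the Hilbert spaces $(\sV,\norm{\cdot}_\omega)$ and $(\sE_G,\norm{\cdot}_G)$.

Since $F$ is quadratic,
\begin{equation}\label{eq:taylor}
F(\xi+\eta)_G=F(\xi)_G+J_\xi\eta+\tfrac12b(\eta,\eta),\qquad b(\eta,\eta'):=(VV'^T+V'V^T)_G ,
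\end{equation}
where $J_\xi:\sV\to\sE_G$ is linear. We have $J_\xi-J_{\xi'}=b(\xi-\xi',\cdot)$ and $\norm{b(\eta,\eta')}_G\le2\norm{\eta}_\omega\norm{\eta'}_\omega$.

\subsection{Moving the Entries in a Fixed Pattern}

We first solve the linearized problem, for all patterns at once.

\begin{lemma}\label{lem:inverse}
In either model, suppose that $Y$ is $\Delta$-isometric. For every pattern $G$, the map $J_\xi$ is onto, and $R_\xi:=J_\xi^*(J_\xi J_\xi^*)^{-1}$ has norm at most $120$.
\end{lemma}
\begin{proof}
Let $\Lambda\in\sE_G$ satisfy $\sum_{i,j}\Lambda_{ij}^2/\omega_{ij}=1$, and let $g=\Lambda\one$. By duality, it is enough to show that the functional
\begin{equation}\label{eq:functional}
(V,m')\mapsto\inpr{\Lambda,J_\xi(V,m')}=2\inpr{\Lambda Y,V}+2N^{-1/2}\inpr{A^Tg,m'}
\end{equation}
has norm at least $1/120$ on $\sV$.

Put $\chi=\norm{\Lambda Y}_{1/\omega}$. A light row $\Lambda_i$ is $\Delta$-sparse, so $\sum_{i\text{ light}}|\Lambda_i|^2\le4\chi^2$. Split a heavy row as $\Lambda_i=\Lambda_i'+\Lambda_i''$, supported on the heavy and light columns respectively. By symmetry of $\Lambda$, $\sum_{i\text{ heavy}}|\Lambda_i''|^2\le4\chi^2$. The vector $\Lambda_i''$ is a sum of at most $2\omega_i$ disjointly supported $\Delta$-sparse vectors, so $|Y^T\Lambda_i''|\le2\sqrt{2\omega_i}\,|\Lambda_i''|$. As $\Lambda_i'$ is $\Delta$-sparse,
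$$
\frac{|\Lambda_i'|^2}{\omega_i}\le\frac{4|Y^T\Lambda_i-Y^T\Lambda_i''|^2}{\omega_i}\le\frac{8|Y^T\Lambda_i|^2}{\omega_i}+64|\Lambda_i''|^2 .
$$
Summing these estimates gives $1\le2\sum_i|\Lambda_i|^2/\omega_i\le544\chi^2$, and hence $\chi\ge1/24$. In the plain model the norm of \eqref{eq:functional} is $2\chi$, and we are done.

In the centered model, let $w$ minimize $\norm{\Lambda Y-\one w^T}_{1/\omega}$, and put $Z=\Lambda Y-\one w^T$. The norm of \eqref{eq:functional} is then $2\chi'$, where
$$
\chi'^2=\norm{Z}_{1/\omega}^2+|A^Tg|^2/N .
$$
We have $Nw=Y^Tg-Z^T\one$. Also $|Z^T\one|\le\sqrt{2N}\norm{Z}_{1/\omega}$, because $\sum_i\omega_i\le2N$. Therefore
\begin{equation}\label{eq:chi}
\tfrac1{24}\le\chi\le\norm{Z}_{1/\omega}+\sqrt N|w|\le(1+\sqrt2)\norm{Z}_{1/\omega}+N^{-1/2}|Y^Tg| .
\end{equation}

It remains to compare $Y^Tg$ with $A^Tg$. Let $\lambda_i^2=\sum_j\Lambda_{ij}^2/\omega_{ij}$. Then $\sum_i\lambda_i^2=1$, and $g_i^2\le2d_i\lambda_i^2$ by \eqref{eq:rowweight}. Write $g=g'+g''$, where $g'$ is the restriction of $g$ to the $s$ indices with the largest $d_i$. All other indices have $d_i\le\Delta^2/s$, so
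$$
|g''|\le\Delta\sqrt{2/s},\qquad\norm{g''}_1\le\sqrt2\,\Delta .
$$
Sort the entries of $g''$ by magnitude and cut them into blocks of length $s$. The Euclidean norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$ norm of its predecessor. Thus every $s$-isometric $M$ satisfies
$$
|M^Tg''|\le2\big(|g''|+s^{-1/2}\norm{g''}_1\big)\le6\Delta/\sqrt s .
$$
This applies to both $Y$ and $A$. Moreover $|Y^Tg'|\le2|g'|\le4|A^Tg'|$, and so
$$
|Y^Tg|\le4|A^Tg|+30\Delta/\sqrt s .
$$
By \eqref{eq:A2}, $30\Delta/\sqrt{sN}\le1/48$. Now \eqref{eq:chi} and Cauchy--Schwarz give $1/48\le5\chi'$, as required.
\end{proof}

Set $K=128$ and $c_0=1/(32K^2)$. Let $\Omega$ be the set of $\xi$ such that, for every pattern, $J_\xi$ is onto and $\norm{R_\xi}<K$. This set is open, and $\gamma(\Omega)\ge0.99$ by Lemmas \ref{lem:rip} and \ref{lem:inverse}. Next we solve the nonlinear problem and measure how much the solution distorts $\gamma$.

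\begin{lemma}\label{lem:move}
For every pattern $G$ there is a continuous map $T_G:\Omega\to\sE_G$ with the following property. For each $u\in\sE_G$ with $\norm{u}_G\le c_0$, there is a diffeomorphism $\Phi=\Phi_{G,u}$ of $\Omega$ onto an open subset of $\sV$ such that
$$
F(\Phi(\xi))_G=F(\xi)_G+u .
$$
Its distortion $h_{G,u}(\xi):=e^{-D(|\Phi(\xi)|^2-|\xi|^2)/2}\,|\det d\Phi(\xi)|$ satisfies
\begin{equation}\label{eq:distortion}
\log h_{G,u}(\xi)\ge\inpr{T_G(\xi),u}-C_1\big(D+\tau_G(\xi)\big)\norm{u}_G^2 ,
\end{equation}
where $\tau_G(\xi):=\max\{p^TT_G(\xi)p' : p,p'\in\bbR^N,\ \norm{p}_\omega=\norm{p'}_\omega=1\}$.
\end{lemma}
\begin{proof}
{\em Construction.} The map $\eta\mapsto R_\xi(u-\frac12b(\eta,\eta))$ sends the ball $\norm{\eta}_\omega\le2K\norm{u}_G$ into itself. Its Lipschitz constant there is at most $4K^2\norm{u}_G\le1/8$. Let $\eta(\xi)$ be its fixed point, and write
$$
f=u-\tfrac12b(\eta,\eta),\qquad\eta=R_\xi f,\qquad\norm{f}_G\le2\norm{u}_G .
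$$
By \eqref{eq:taylor}, $\Phi(\xi):=\xi+\eta(\xi)$ shifts the entries in $G$ by exactly $u$.

{\em Injectivity.} For $\xi,\xi'\in\Omega$, abbreviate the corresponding operators to $J,R$ and $J',R'$. From $J'R'=I$, $R'=J'^*R'^*R'$ and $(I-RJ)J^*=0$ we obtain
\begin{equation}\label{eq:resolvent}
R-R'=-R(J-J')R'+(I-RJ)(J-J')^*R'^*R' .
\end{equation}
As $I-RJ$ is an orthogonal projection, $\norm{R-R'}\le4K^2\norm{\xi-\xi'}_\omega$. The fixed point equations then give
$$
\norm{\eta(\xi)-\eta(\xi')}_\omega\le8K^2\norm{u}_G\norm{\xi-\xi'}_\omega+\tfrac18\norm{\eta(\xi)-\eta(\xi')}_\omega .
$$
So $\eta$ is $\frac12$-Lipschitz on all of $\Omega$. It is smooth by the implicit function theorem. Hence $\Phi$ is a diffeomorphism onto its image.

{\em The Jacobian.} Differentiating the fixed point equation and using \eqref{eq:resolvent} gives $d\eta=S_f-E\,d\eta$, where
$$
S_f\zeta=-R\,b(\zeta,Rf)+(I-RJ)\,b(\zeta,\cdot)^*R^*Rf,\qquad E\zeta=R\,b(\eta,\zeta),
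$$
and $\norm{E}\le1/8$. We claim that for all $\eta'\in\sV$ and $f'\in\sE_G$,
\begin{equation}\label{eq:hs}
\norm{b(\cdot,\eta')}_\HS\le2\sqrt\Delta\,\norm{\eta'}_\omega,\qquad
\norm{\zeta\mapsto b(\zeta,\cdot)^*f'}_\HS\le2\sqrt D\,\norm{f'}_G .
\end{equation}
The form $b$ does not involve $m$, and restriction to a subspace cannot increase a Hilbert--Schmidt norm. We may therefore compute on all of $\bbR^{N\times D}$, in the orthonormal basis $\omega_i^{-1/2}e_ie_l^T$. The map $V\mapsto(VV'^T)_G$ has squared Hilbert--Schmidt norm
$$
\sum_{(i,j)\in G}\frac{\omega_{ij}}{\omega_i}|v_j'|^2\le\sum_jd_j|v_j'|^2\le\Delta\norm{V'}_\omega^2 ,
$$
which gives the first bound. The second operator in \eqref{eq:hs} represents the bilinear form $(V,V')\mapsto2\sum_G\omega_{ij}f'_{ij}\inpr{v_i,v_j'}$. Its squared Hilbert--Schmidt norm is $4D\sum_G\omega_{ij}^2f_{ij}'^2/(\omega_i\omega_j)\le4D\norm{f'}_G^2$. This proves the claim.

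Since $\Delta\le D$, each of $S_f$, $E$ and $d\eta=(I+E)^{-1}S_f$ has Hilbert--Schmidt norm at most $C\sqrt D\norm{u}_G$. Since $\norm{d\eta}\le1/2$, the power series of the logarithm gives
$$
\log\det(I+d\eta)\ge\tr d\eta-\norm{d\eta}_\HS^2\ge\tr S_f-C'D\norm{u}_G^2 .
$$

{\em The distortion.} The operator $S_f$ is linear in $f$. Define $T_G(\xi)$ by
$$
\inpr{T_G(\xi),f'}=\tr S_{f'}-D\inpr{\xi,R_\xi f'}\qquad\text{for all }f'\in\sE_G .
$$
This does not depend on $u$. We have
$$
\log h_{G,u}=-D\inpr{\xi,\eta}-\tfrac D2|\eta|^2+\log\det(I+d\eta)\ge\inpr{T_G,f}-C''D\norm{u}_G^2 .
$$
If $V$ is the matrix part of $\eta$, then $\inpr{T_G,f}=\inpr{T_G,u}-\inpr{T_G,VV^T}$. Summing over the columns of $V$ gives $\inpr{T_G,VV^T}\le\tau_G\norm{V}_\omega^2\le4K^2\tau_G\norm{u}_G^2$, and \eqref{eq:distortion} follows.
\end{proof}

\subsection{The Bound for Adaptive Algorithms}

A {\em $\Delta$-algorithm} adaptively reads entries of a symmetric $N\times N$ matrix and outputs a bit. On every input, the entries it reads, together with their transposes, must form a pattern.

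Fix a deterministic $\Delta$-algorithm, and let $G(\xi)$ be the pattern it reads on input $F(\xi)$. For a fixed symmetric matrix $U$, set
$$
\Omega_U=\{\xi\in\Omega:\norm{U}_{G(\xi)}\le c_0\}.
$$
We write $T(\xi)$, $\tau(\xi)$, $\Phi_U(\xi)$ and $h_U(\xi)$ for the objects of Lemma \ref{lem:move} with $G=G(\xi)$ and $u=U_G$. The last two are defined on $\Omega_U$.

We have no useful bound on $\tau_G(\xi)$ that holds for all patterns. The next lemma bounds it for the patterns that an algorithm can find. The reason is that a large value would allow some map $\Phi_U$ to have an image of measure greater than one.

\begin{lemma}\label{lem:adaptive}
(a) For $\xi\in\Omega_U$, the algorithm has the same run on $F(\Phi_U(\xi))-U$ as on $F(\xi)$. For measurable $S\subset\Omega_U$ we have $\gamma(\Phi_U(S))=\int_Sh_U\,d\gamma$.

(b) There is a constant $C_2$ such that $\gamma\{\xi\in\Omega:\tau(\xi)\le C_2D\}\ge0.98$.
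\end{lemma}
\begin{proof}
(a) The two inputs agree on $G(\xi)$, so the runs coincide, by induction on the queries. In particular, $G(\xi)$ is determined by $\Phi_U(\xi)$. The finitely many sets $\{\xi\in S:G(\xi)=G\}$ thus have disjoint images. Apply the change of variables formula to $\Phi_{G,U_G}$ on each of them.

(b) Choose a constant $\kappa>0$ with $112\kappa^2\le c_0^2$ and $112C_1\kappa\le1/2$. For $a,a'\in\bbR^N$ let
$$
U(a,a')=\frac{\kappa}{2\Delta}(aa'^T+a'a^T),
$$
and take $a,a'$ to be independent standard Gaussian vectors. By (a), $\int_{\Omega_U}h_U\,d\gamma\le1$ for every $U$. By Fubini's theorem and Markov's inequality, all $\xi\in\Omega$ outside a set of measure $0.01$ satisfy
\begin{equation}\label{eq:mixture}
\bbE_{a,a'}\big[\one_{\{\xi\in\Omega_U\}}\,h_U(\xi)\big]\le100 .
\end{equation}

Fix such a $\xi$, and with it $G$, $T$ and $\tau$. Choose $p,p'$ with $\norm{p}_\omega^2=\norm{p'}_\omega^2=\Delta$ and $p^TTp'=\Delta\tau$. In \eqref{eq:mixture}, substitute $a=p+g$ and $a'=p'+g'$ with $g,g'$ standard Gaussian. This multiplies the integrand by
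$$
W=\exp\big(-\inpr{p,g}-\inpr{p',g'}-\tfrac12|p|^2-\tfrac12|p'|^2\big).
$$
Consider three events in $(g,g')$.

First, $a^TTa'=\Delta\tau+g^TTp'+a^TTg'$. By the symmetry of $g$, and of $g'$ given $g$, both random terms are nonnegative with probability at least $1/4$. In that case $\inpr{T,U}\ge\kappa\tau$.

Second, by \eqref{eq:rowweight},
$$
\bbE\norm{U}_G^2\le\frac{\kappa^2}{\Delta^2}\sum_{(i,j)\in G}\omega_{ij}(1+p_i^2)(1+p_j'^2)\le(2+2+2+1)\kappa^2 .
$$
So $\norm{U}_G^2\le112\kappa^2$ with probability at least $15/16$, and then $\xi\in\Omega_U$.

Third, $\inpr{p,g}+\inpr{p',g'}$ has variance at most $2\Delta$. By Chebyshev's inequality, $W\ge e^{-4\sqrt{2\Delta}-\Delta}\ge e^{-7\Delta}$ with probability at least $15/16$.

All three events hold with probability at least $1/8$. From \eqref{eq:distortion} and \eqref{eq:mixture},
$$
\kappa\tau-\tfrac\kappa2(D+\tau)-7\Delta\le\log800 .
$$
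As $1\le\Delta\le D$, this gives $\tau\le C_2D$.
\end{proof}

\begin{thm}\label{thm:gram}
There is an absolute constant $c_*>0$ such that the following holds in the plain model under \eqref{eq:A1}, and in the centered model under \eqref{eq:A1} and \eqref{eq:A2}. Let $U$ be a fixed symmetric matrix with
$$
\max_{i,j}|U_{ij}|\le\frac{c_*}{\Delta\sqrt D}.
$$
For every randomized $\Delta$-algorithm, the probabilities of output $1$ on the inputs $F(\xi)+U$ and $F(\xi)-U$, where $\xi\sim\gamma$, differ by at most $1/4$.
\end{thm}
\begin{proof}
By averaging over its random seed, we may assume that the algorithm is deterministic. Let $\Omega'$ be the set in Lemma \ref{lem:adaptive}(b). By \eqref{eq:rowweight}, $\norm{U}_G^2\le2c_*^2/D$ for every pattern. For small $c_*$ we thus have $\Omega_U=\Omega_{-U}=\Omega$. The linear terms in \eqref{eq:distortion} for $U$ and $-U$ cancel, so on $\Omega'$,
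$$
\sqrt{h_Uh_{-U}}\ge\exp\big(-2C_1(1+C_2)c_*^2\big)\ge0.99 .
$$
For $o\in\{0,1\}$, let $S_o$ be the set of $\xi\in\Omega'$ for which the output on $F(\xi)$ is $o$. Let $P_\pm(o)$ be the probability of output $o$ on $F(\xi)\mp U$. Lemma \ref{lem:adaptive}(a) gives $P_\pm(o)\ge\int_{S_o}h_{\pm U}\,d\gamma$. By Cauchy--Schwarz,
$$
\sum_o\sqrt{P_+(o)P_-(o)}\ge\int_{\Omega'}\sqrt{h_Uh_{-U}}\,d\gamma\ge0.97 .
$$
The total variation distance between $P_+$ and $P_-$ is therefore at most $\sqrt{1-0.97^2}<1/4$.
\end{proof}

Adding the same fixed matrix to both inputs does not affect the conclusion, since the algorithm can add it itself.

\section{Lower Bounds Via Shifted Gram Matrices}\label{sec:lower}

\subsection{Stopping Tests}

The hard data set is a small cloud of points with one selected point near its centroid. To first order, $e_\sI$ is proportional to the distance from that point to the centroid. We arrange that changing this distance shifts the Gram matrix by a constant.

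\begin{thm}\label{thm:stop}
For every $\rho\ge2$ there is $c>0$ such that the following holds. Let $\phi$ be one of the kernels \eqref{eq:kernels}, and let $0<\epsilon\le c$, $n\ge1/c$ and $1\le k\le n/2$. Suppose that an algorithm is an $(\epsilon,\rho)$ stopping test for all $x_1,\dots,x_n\in\bbR^n$ and every set $\sI$ of size $k$ that the greedy $k$-center algorithm can return. Then its cost is at least $c\,Q_*$, where
$$
Q_*=\min\big\{\epsilon^{-8/3}L^{-2/3},\ n\epsilon^{-1}L^{-1/2},\ n^2\big\}.
$$
\end{thm}
\begin{proof}
{\em Parameters.} The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $\rho$. We choose $\kappa$ small in terms of $\rho$, and then $c$ small in terms of both. Set
$$
r_0=\epsilon/4,\qquad r_1=16\rho\epsilon\le1,\qquad\theta=(r_1^2-r_0^2)/2,
$$
$$
N=\min\{\lfloor n/2\rfloor,\lceil\epsilon^{-2}\rceil\},\qquad
\Delta=\lfloor\kappa\sqrt{Q_*}\rfloor,\qquad
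D=\lfloor c_*^2/(\Delta\theta)^2\rfloor,
$$
$$
s=\lceil10^7\Delta^2/N\rceil,\qquad D'=\lceil C_0s\log N\rceil .
$$
Then $\log N\le3L$. Whichever term defines $N$,
\begin{equation}\label{eq:Delta}
\Delta^3\le\kappa^3\epsilon^{-4}/L,\qquad\Delta^2\le3\kappa^2N/(\epsilon\sqrt L),\qquad\Delta\le3\kappa N .
\end{equation}
The ratio $Q_*/N$ tends to infinity as $c\to0$, so we may assume that $\Delta^2\ge2N$.

The first inequality in \eqref{eq:Delta} gives $D\gtrsim\epsilon^{-4}\Delta^{-2}\ge\kappa^{-3}\Delta L$. The third gives $s\le\Delta\le N/4$. Hence \eqref{eq:A1} and \eqref{eq:A2} hold. By Lemma \ref{lem:rip} we can fix an $s$-isometric $A\in\bbR^{N\times D'}$ with $A^T\one=0$.

Draw $\xi=(Y,m)$ from the centered model. We have $D'\lesssim\Delta^2L/N$, so the second inequality in \eqref{eq:Delta} gives
$$
\frac{\bbE|m|^2}{N}=\frac{D'}{ND}\lesssim\frac{\Delta^4\epsilon^4L}{N^2}\le9\kappa^4\epsilon^2 .
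$$
Call $\xi$ {\em good} if $Y$ is $\Delta$-isometric and $|m|^2/N\le r_0^2$. For small $\kappa$ this has probability at least $0.98$.

{\em The data.} For good $\xi$ and $r\in\{r_0,r_1\}$, let
$$
p_i=\Big(y_i,\ a_i+N^{-1/2}m,\ \sqrt{r^2-|m|^2/N}\Big),\qquad i\in[N].
$$
The mean of these vectors has norm $r$. Also $1/2\le|p_i|\le4$, and
\begin{equation}\label{eq:gramp}
\big(\inpr{p_i,p_j}\big)_{i,j}=F(\xi)+AA^T+r^2\one\one^T .
\end{equation}
Let $q=\lfloor(n-k)/N\rfloor$, so that $(n-k)/2\le qN\le n-k$, and let $\delta>0$ be small. The points indexed by $\sI$ are the origin and $k-1$ orthonormal vectors in new coordinates. The remaining points are $q$ copies of each $\delta p_i$ and $n-k-qN$ copies of the origin. For $\delta<1/4$, the greedy $k$-center algorithm started at the origin returns $\sI$. All quantities of interest depend only on distances, so the data may be regarded as lying in $\bbR^n$.

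{\em The error.} As $\phi$ is smooth, the map $x\mapsto\phi(\cdot,x)$ is twice continuously differentiable into $\sH$ \cite[Section 4.3]{steinwart}. Uniformly for $|p|\le4$,
$$
\phi(\cdot,\delta p)=\phi(\cdot,0)+\delta\ell_p+O(\delta^2),\qquad\ell_p(x)=-2\psi'(|x|^2)\inpr{x,p},
$$
where $\norm{\ell_p}=\lambda|p|$ and $\lambda^2=-2\psi'(0)>0$. Each $\ell_{p_i}$ vanishes at all the selected points. By the reproducing property it is orthogonal to $z_j$ for every $j\in\sI$. Since $\ell_p$ is linear in $p$, and $\nu_\sI=\psi(\delta^2\max_i|p_i|^2)$, we obtain
$$
e_\sI=\frac{qN}{n}\lambda\delta r+O(\delta^2),\qquad
B_\sI=\frac{n-k}{n}\lambda\delta\max_i|p_i|+O(\delta^2).
$$
As $\delta\to0$, the ratio $e_\sI/B_\sI$ tends to a limit in $[r/8,2r]$, uniformly over good $\xi$. Fix $\delta$ so small that, for all good $\xi$, we have $e_\sI\le\epsilon B_\sI$ when $r=r_0$ and $e_\sI\ge\rho\epsilon B_\sI$ when $r=r_1$.

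{\em The reduction.} Suppose that the test has cost $Q\le\Delta^2/4$. The free kernel values are functions of the diagonal of \eqref{eq:gramp}. Each evaluation is a function of the diagonal and at most one other entry. We can thus simulate the test by reading a symmetric set of at most $N+2Q\le\Delta^2$ entries of the right side of \eqref{eq:gramp}. On matrices that do not come from a data set, we reject if the simulation is undefined or exceeds its budget. The result is a $\Delta$-algorithm.

It accepts with probability at least $0.98\cdot\frac23$ when $r=r_0$, and at most $\frac13+0.02$ when $r=r_1$. These bounds differ by $0.3$. But up to a common fixed matrix, the two inputs are $F(\xi)\pm\theta\one\one^T$, and $\theta\le c_*/(\Delta\sqrt D)$. This contradicts Theorem \ref{thm:gram}. Hence $Q>\Delta^2/4\ge cQ_*$.
\end{proof}

An estimate of $e_\sI$ within a constant factor gives a stopping test for every $\epsilon$, with a fixed $\rho$. Letting $\epsilon\to0$ shows that such an estimate costs $\Omega(n^2)$ evaluations.

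\subsection{Maximum Mean Discrepancy}

Now the algorithm receives two independent i.i.d.\ samples, from $P$ and $P'$. It may evaluate the kernel at any two sample points, and has no other access to them.

\begin{thm}\label{thm:mmd}
There are absolute constants $c,C>0$ such that the following holds. Let $\phi(x,x')=e^{-|x-x'|^2/2}$, $0<\epsilon\le c$ and $d\ge C\epsilon^{-4/3}L^{2/3}$. Suppose that an algorithm distinguishes $P=P'$ from $\MMD(P,P')\ge\epsilon$ with probability at least $2/3$, for all such distributions on $\bbR^d$. Then its cost is at least $c\,\epsilon^{-8/3}L^{-2/3}$, whatever the sample size.
\end{thm}
\begin{proof}
For a small constant $\kappa$, set
$$
\Delta=\lfloor\kappa\epsilon^{-4/3}L^{-1/3}\rfloor,\quad Q=\lfloor\Delta^2/6\rfloor,\quad N=4Q,\quad\theta=\tfrac92\epsilon^2,\quad D=\lfloor c_*^2/(\Delta\theta)^2\rfloor .
$$
As before, \eqref{eq:A1} holds. For large $C$ we have $D+1\le d$, and we work in $\bbR^{D+1}\subset\bbR^d$. Let $P_t$ be the law of $(y,t)$ with $y\sim\mathcal N(0,I_D/D)$. For $0\le t\le1$,
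$$
\MMD(P_0,P_t)^2=2(1+2/D)^{-D/2}(1-e^{-t^2/2})\ge t^2/9 .
$$
So the algorithm distinguishes the pair $(P_0,P_0)$ from the pair $(P_0,P_{3\epsilon})$.

Suppose that its cost is at most $Q$. It touches at most $2Q$ points of each sample. Assigning a fresh point to each index when it is first used, we may assume that both samples have size $2Q$. Their joint Gram matrix is $YY^T+t^2vv^T$, where $Y$ follows the plain model and $v$ is the indicator vector of the second sample. The algorithm can be simulated from at most $N+2Q\le\Delta^2$ entries of this matrix. Its acceptance probabilities for $t=0$ and $t=3\epsilon$ differ by at least $1/3$. This contradicts Theorem \ref{thm:gram} with $U=\theta vv^T$.
\end{proof}

For $\epsilon$ of order $n^{-1/2}$, the bound is of order $n^{4/3}/\log^{2/3}n$.

\section{Sharpness: Two Estimators of the Error}\label{sec:upper}

We return to the setting of Section \ref{sec:formulation}. For $j\notin\sI$, let $v_j$ be the component of $z_j$ orthogonal to $\operatorname{span}\{z_i:i\in\sI\}$, divided by $\sqrt{1-\nu_\sI^2}$. Some selected vector has inner product at least $\nu_\sI\ge0$ with $z_j$, so $\norm{v_j}\le1$. If $\mu$ is the mean of these $n-k$ vectors, then
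$$
e_\sI=B_\sI\norm{\mu}.
$$
Given the free columns, each product $\inpr{v_i,v_j}$ costs one evaluation.

Let $w_1,w_2,\dots$ be independent uniform draws from the $v_j$. Let $P_s$ be the orthogonal projection onto the span of the first $s$ draws, with $P_0=0$.

\begin{lemma}\label{lem:pivot}
For every $v\in\sH$, $\ \sum_{s\ge0}\inpr{w_{s+1},(I-P_s)v}^2\le\norm{v}^2$.
\end{lemma}
\begin{proof}
Since $w_{s+1}=P_{s+1}w_{s+1}$, the term with index $s$ is at most $\norm{(P_{s+1}-P_s)v}^2$. The projections $P_{s+1}-P_s$ are mutually orthogonal.
\end{proof}

\begin{thm}\label{thm:upper}
In the setting of Section \ref{sec:formulation}, for every integer $t\ge1$ there are estimators $\hat e$ such that
\begin{enumerate}
\item[(a)] $\bbE(\hat e-e_\sI)^2\le B_\sI^2/t^2$, using at most $nt$ evaluations;
\item[(b)] $\bbE(\hat e-e_\sI)^2\le CB_\sI^2/t^{3/2}$, using at most $Ct^2$ evaluations.
\end{enumerate}
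Here $C$ is an absolute constant. Consequently, for $0<\epsilon\le1$ there is an $(\epsilon,2)$ stopping test of cost $O(\min\{\epsilon^{-8/3},n/\epsilon,n^2\})$.
\end{thm}
\begin{proof}
In both cases we construct an unbiased estimate $Z$ of $\norm{\mu}^2$ and return $\hat e=B_\sI\sqrt{Z_+}$. We use
\begin{equation}\label{eq:root}
\big(\sqrt{Z_+}-\norm{\mu}\big)^2\le\min\left\{\big|Z-\norm{\mu}^2\big|,\ \frac{(Z-\norm{\mu}^2)^2}{\norm{\mu}^2}\right\},
\end{equation}
with the second bound omitted when $\mu=0$.

(a) Evaluate the products of $w_1,\dots,w_t$ with all the $v_j$. These determine
$$
Z_s=\norm{P_s\mu}^2+\inpr{w_{s+1},(I-P_s)\mu},\qquad0\le s<t .
$$
Given $w_1,\dots,w_s$, the mean of $Z_s$ is $\norm{\mu}^2$. The errors $Z_s-\norm{\mu}^2$ are therefore martingale differences. By Lemma \ref{lem:pivot}, their variances sum to at most $\norm{\mu}^2$. The average $Z$ of the $Z_s$ thus has variance at most $\norm{\mu}^2/t^2$, and \eqref{eq:root} gives the claim.

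(b) We may assume that $t=2^l$. Let $v$ be a fresh draw, $\Sigma=\bbE\,v\otimes v$ and $\Sigma_s=(I-P_s)\Sigma(I-P_s)$. Taking expectations in Lemma \ref{lem:pivot} gives $\sum_s\bbE\norm{\Sigma_s}_\HS^2\le1$. The terms are nonincreasing, so $\bbE\norm{\Sigma_s}_\HS^2\le1/(s+1)$. Split the identity into the projections
$$
\Pi_j=P_{2^{j+1}-1}-P_{2^j-1}\quad(0\le j<l),\qquad\Pi_l=I-P_{2^l-1}.
$$
Then $\beta_j:=\norm{\Pi_j\Sigma\Pi_j}_\HS$ satisfies $\bbE\beta_j^2\le2^{-j}$.

For each $j$, take $m_j=\lceil2t\,2^{3(l-j)/4}\rceil$ fresh draws, and average $\inpr{v,\Pi_jv'}$ over pairs of distinct draws. Let $Z$ be the sum of these $l+1$ averages. We need the products among the $w_s$, the products of each draw at level $j$ with at most $2^{j+1}$ of the $w_s$, and the products among the draws at level $l$. The cost is at most
$$
t^2+\sum_jm_j2^{j+1}+m_l^2=O(t^2).
$$

Given the $w_s$, the averages are independent U-statistics with means $\norm{\Pi_j\mu}^2$, which sum to $\norm{\mu}^2$. By Hoeffding's variance formula \cite{hoeffding}, the conditional variance at level $j$ is at most
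$$
\frac{4\,\bbE_v\inpr{v,\Pi_j\mu}^2}{m_j}+\frac{4\,\bbE_{v,v'}\inpr{v,\Pi_jv'}^2}{m_j^2}\le\frac{4\beta_j\norm{\mu}^2}{m_j}+\frac{4\beta_j^2}{m_j^2}.
$$
Since $2^{-j/2}/m_j\le t^{-3/2}2^{-(l-j)/4}$, summing over $j$ gives
$$
\bbE(Z-\norm{\mu}^2)^2=O\big(t^{-3/2}\norm{\mu}^2+t^{-3}\big).
$$
Use the first bound in \eqref{eq:root} if $\norm{\mu}^2\le t^{-3/2}$, and the second otherwise.

For the test, choose $t$ so that $\bbE(\hat e-e_\sI)^2\le\epsilon^2B_\sI^2/12$, and accept if $\hat e\le\frac32\epsilon B_\sI$. This costs $O(n/\epsilon)$ with (a) and $O(\epsilon^{-8/3})$ with (b). Exact computation costs at most $n^2$.
\end{proof}

The proof of (b) uses only independent draws from a distribution on the unit ball of $\sH$. Taking $v=\frac12(\phi(\cdot,x)-\phi(\cdot,x'))$ with $x\sim P$ and $x'\sim P'$ shows that, given enough sample points, the exponent in Theorem \ref{thm:mmd} is sharp too.

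\section{Conclusion}

When the data are seen only through kernel evaluations, improving the incoherence bound by a factor $\epsilon$ costs $\min\{\epsilon^{-8/3},n/\epsilon,n^2\}$ evaluations in the worst case, up to a factor $O(\log^{2/3}(1/\epsilon))$. Doubling the evaluation budget of the $k$-center method already resolves the error to within $B_\sI/k$ in root mean square. A constant-factor estimate of the error, however, needs a constant fraction of the kernel matrix.

The lower bounds use high-dimensional data and smooth kernels. They do not apply to algorithms that read coordinates, such as random feature methods, and they leave open the cost in fixed dimension and for the Laplacian kernel. The logarithmic gap comes only from the union bound in Lemma \ref{lem:rip}, and we do not know whether it can be closed.

\begin{thebibliography}{99}\small

\bibitem{ccs} E. Cruz Cort\'es and C. Scott, ``Sparse approximation of a kernel mean,'' arXiv:1503.00323, 2015.

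\bibitem{gonzalez} T. Gonzalez, ``Clustering to minimize the maximum intercluster distance,'' {\em Theoret. Comput. Sci.}, vol. 38, 1985.

\bibitem{gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf, and A. Smola, ``A kernel two-sample test,'' {\em J. Mach. Learn. Res.}, vol. 13, 2012.

\bibitem{phillips} J. M. Phillips and W. M. Tai, ``Near-optimal coresets of kernel density estimates,'' arXiv:1802.01751, 2018.

\bibitem{thinning} R. Dwivedi and L. Mackey, ``Kernel thinning,'' arXiv:2105.05842, 2021.

\bibitem{chatalic} A. Chatalic, N. Schreuder, L. Rosasco, and A. Rudi, ``Nystr\"om kernel mean embeddings,'' in {\em Proc. ICML}, 2022.

\bibitem{kohout} J. Kohout, ``A fixed-landmark approximation of the maximum mean discrepancy: guarantees and position among MMD estimators,'' arXiv:2612.22417, 2026.

\bibitem{backurs} A. Backurs, P. Indyk, C. Musco, and T. Wagner, ``Faster kernel matrix algebra via density estimation,'' in {\em Proc. ICML}, 2021.

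\bibitem{shah} R. Shah, S. Silwal, and H. Xu, ``Even faster kernel matrix linear algebra via density estimation,'' arXiv:2510.02540, 2025.

\bibitem{cesa} N. Cesa-Bianchi, Y. Mansour, and O. Shamir, ``On the complexity of learning with kernels,'' in {\em Proc. COLT}, 2015.

\bibitem{tolstikhin} I. Tolstikhin, B. Sriperumbudur, and B. Sch\"olkopf, ``Minimax estimation of maximum mean discrepancy with radial kernels,'' in {\em Proc. NeurIPS}, 2016.

\bibitem{cribeiro} J. Cribeiro-Ramallo, F. Kalinke, and Z. Szab\'o, ``Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD,'' arXiv:2607.24235, 2026.

\bibitem{ramdas} A. Ramdas, S. Reddi, B. P\'oczos, A. Singh, and L. Wasserman, ``Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing,'' arXiv:1508.00655, 2015.

\bibitem{choi} I. Choi and I. Kim, ``Computational-statistical trade-off in kernel two-sample testing with random Fourier features,'' arXiv:2407.08976, 2024.

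\bibitem{ctt} C. Domingo-Enrich, R. Dwivedi, and L. Mackey, ``Compress then test: Powerful kernel testing in near-linear time,'' in {\em Proc. AISTATS}, 2023.

\bibitem{braverman} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in {\em Proc. COLT}, 2020.

\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, ``Query lower bounds for log-concave sampling,'' arXiv:2304.02599, 2023.

\bibitem{brennan} M. Brennan, G. Bresler, and B. Huang, ``De Finetti-style results for Wishart matrices: Combinatorial structure and phase transitions,'' arXiv:2103.14011, 2021.

\bibitem{singer} A. Singer and M. Cucuringu, ``Uniqueness of low-rank matrix completion by rigidity theory,'' {\em SIAM J. Matrix Anal. Appl.}, vol. 31, 2010.

\bibitem{pfister} C.-E. Pfister, ``On the symmetry of the Gibbs states in two dimensional lattice systems,'' {\em Comm. Math. Phys.}, vol. 79, 1981.

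\bibitem{richthammer} T. Richthammer, ``Translation-invariance of two-dimensional Gibbsian point processes,'' {\em Comm. Math. Phys.}, vol. 274, 2007.

\bibitem{zhivotovskiy} N. Zhivotovskiy, ``Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle,'' {\em Electron. J. Probab.}, vol. 29, 2024.

\bibitem{rpc} Y. Chen, E. Epperly, J. Tropp, and R. Webber, ``Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations,'' arXiv:2207.06503, 2022.

\bibitem{hutch} R. Meyer, C. Musco, C. Musco, and D. Woodruff, ``Hutch++: Optimal stochastic trace estimation,'' in {\em Proc. SOSA}, 2021.

\bibitem{giles} M. Giles, ``Multilevel Monte Carlo path simulation,'' {\em Oper. Res.}, vol. 56, 2008.

\bibitem{davidson} K. Davidson and S. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in {\em Handbook of the Geometry of Banach Spaces}, vol. 1. North-Holland, 2001.

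\bibitem{steinwart} I. Steinwart and A. Christmann, {\em Support Vector Machines}. Springer, 2008.

\bibitem{hoeffding} W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' {\em Ann. Math. Statist.}, vol. 19, 1948.

\end{thebibliography}

\end{document}
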